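# An ADMM-Based Interior-Point Method That Solves Linear Programs in $\tilde O(n^\omega L)$ Bit Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interior-point method reaches accuracy $2^{-L}$ in a number of iterations proportional to $L$, and each iteration works with numbers of about $L$ bits. Its bit complexity is therefore quadratic in $L$. We remove one of these two factors. Consider a linear or convex quadratic program with $n$ variables, $O(n)$ equations, $L$-bit integer data and an optimal solution of norm at most $2^L$. We solve it deterministically, with residual and objective error at most $2^{-L}$, in $\tilde O(n^\omega L)$ bit operations, where $\omega$ is any constant above the exponent of matrix multiplication. Up to logarithmic factors, this is the bound for a single product of two $n\times n$ matrices with $L$-bit entries. As a consequence, a linear program with $n$ variables, at most $n$ equations and integer data bounded by $U\ge2$ can be solved exactly in $\tilde O(n^{\omega+1}\log U)$ bit operations. For semidefinite programs of order $n$, under the analogous assumptions, the approximate guarantee costs $\tilde O((n^{2\omega}+n^5)L)$ bit operations. The algorithm builds on the ADMM-based interior-point method of Lin, Ma, Ye and Zhang, which accesses the data only through a resolvent of norm at most one. We show that few digits of this resolvent are needed at any time, and that they can be maintained at nearly linear cost in $L$.

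## 1 Introduction

An interior-point method (IPM) for linear programming (LP) converges at a rate that does not depend on the data. In return it must solve a new, increasingly ill-conditioned linear system at every iteration. The alternating direction method of multipliers (ADMM) reuses one matrix, but may converge slowly. Lin, Ma, Ye and Zhang [16] asked whether one algorithm can have the advantages of both. Their method, ABIP, applies ADMM to the log-barrier subproblems of the homogeneous self-dual embedding [22]. It factorizes a matrix $I+Q$ once, and all later steps are cheap. Its iteration bound, however, grows like $\varepsilon^{-1}\log(1/\varepsilon)$ and involves condition numbers. The same is true of its conic extension [8]. This leaves the following question. *Can a linear program be solved to high accuracy for essentially the price of that one matrix inversion?*

We give a positive answer when the price is measured in bit operations. Inverting an $n\times n$ matrix of condition number at most $2^L$ to $L$ bits takes $\tilde O(n^\omega L)$ bit operations. The known bounds for IPMs contain a second factor $L$, beginning with those of Karmarkar [13] and Renegar [19].

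Most later progress concerns the dimension. Cohen, Lee and Song [5] reached the matrix multiplication bound of their time, and van den Brand [4] did so deterministically. Jiang, Kyng and Zöcklein [12] recently obtained $n^{\omega+o(1)}L$ expected arithmetic operations, whatever the value of $\omega$. Ghadiri, Peng and Vempala [9, Theorem 1.2] analyzed the precision needed by the methods of [4, 5] and proved the bit complexity
$$\tilde O\Big(\big(n^\omega+n^{2.5-\alpha/2}+n^{2+1/6}\big)\,\log\frac{\kappa R}{\varepsilon r}\,\log\frac{R}{\varepsilon r}\Big).$$
Here $\alpha$ is the dual exponent of matrix multiplication, $\kappa$ is a condition number, and $r,R$ are inner and outer radii. The second logarithm matters. For an exact solution, each of the two logarithms can be of order $n$ even when the entries are small, so the bound becomes $n^{\omega+2}$ at best. A recent preprint [23] removes $L$ from the arithmetic count, but it uses $O(nm^2+m^{50})$ operations for $m$ equations.

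We prove three results, all by deterministic algorithms.

1. **Linear and convex quadratic programs** (Theorem 4.1). Suppose there are $n$ nonnegative variables and $O(n)$ equations, the data are integers bounded by $2^L$, and some feasible point has norm at most $2^L$. In $\tilde O(n^\omega L)$ bit operations we find $x\ge0$ with residual at most $2^{-L}$. Its objective value exceeds that of any feasible point of norm at most $2^L$ by at most $2^{-L}$.

2. **Exact linear programming** (Corollary 4.2). Suppose there are at most $n$ equations, the data are integers, $L\ge n$, and $2^L$ bounds the data and the minors of the constraint matrix. In $\tilde O(n^\omega L)$ bit operations we find an exact optimal pair or a certificate of primal or dual infeasibility. For data bounded by $U\ge 2$, this is $\tilde O(n^{\omega+1}\log U)$.

3. **Semidefinite programs** (Theorem 4.1). For a matrix variable of order $n$ and $O(n^2)$ equations, the guarantee of item 1 holds under the same bounds on the data and on a feasible point. It costs $\tilde O((n^{2\omega}+n^5)L)$ bit operations.

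No rank, Slater or strict complementarity condition is needed. For semidefinite programs we know of no earlier bound at this level of generality that is polynomial in $n$ and subquadratic in $L$. The gain there is in $L$, and we have not optimized the power of $n$. None of our bounds exploits sparsity or a small number of equations.

The algorithm has $O(L+\log n)$ phases. Each phase lowers a bound on the duality gap by a constant factor and then rescales the variables. As in ABIP, a phase sees the problem only through a resolvent $(I+M)^{-1}$, and it needs only $O(\log n)$ bits of that matrix. Computing those bits from the original data would still take $L$-bit arithmetic. Instead, we compute each resolvent from an earlier one. Passing over $t$ phases loses $O(t\log n)$ bits, however ill-conditioned the problem has become. It therefore suffices that one phase in every $t$ keeps $O(t\log n)$ bits, for $t=1,2,4,\dots$. Unlike ABIP, the method inverts a matrix in every phase, but all these inversions together cost about as much as one inversion at full precision.

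Several ideas come from earlier work. Running a long iteration on leading digits and updating the remaining digits rarely is the principle of the fast Euclidean algorithms of Lehmer [15] and Schönhage [20]. It was carried over to lattice reduction in [17]. Iterative refinement for LP [10] also gains precision in stages, but it assumes a limited-precision LP oracle. Xiong and Freund [21] studied how central-path rescaling helps first-order methods.

The closest predecessor of our inner loop is [12]. It shows that a long step needs only one inversion and $\tilde O(n^2)$ further operations, using a randomized coordinate method that visits large coordinates more often. We use this idea of unequal rates, but our inner loop is deterministic and only has to produce a rough average. Its analysis combines the multiplicative weights potential [3] with an energy argument of the kind used for delayed feedback [2].

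### 1.1 Notation and Organization

We treat the orthant and the semidefinite cone together. Fix block sizes $n_1,\dots,n_p$, and put $\nu=\sum n_i$ and $N=\sum n_i^2$. We assume $\nu\ge2$. The real block-diagonal matrices with these block sizes are identified with $\mathbb R^N$, with its usual inner product and norm. Among them, $\mathbb S$ denotes the symmetric ones, $\mathcal K$ the positive semidefinite ones, and $e$ the identity. We write $x\succeq y$ if $x-y\in\mathcal K$. In the *orthant case* all blocks have size one, so $N=\nu$ and $\mathcal K=\mathbb R^N_+$.

For $x,s\in\mathcal K$ we have $\langle x,s\rangle\ge0$ and $\|x\|\le\langle e,x\rangle$. For $z\in\mathbb S$ we have $-\|z\|e\preceq z\preceq\|z\|e$. Linear maps on $\mathbb R^N$ carry the spectral norm.

Bit operations are counted on a random access machine with logarithmic cost. The notation $\tilde O$ hides powers of the logarithms of the dimension and of the bit length. We fix a constant $\omega>2$ such that two $n\times n$ matrices of $p$-bit integers can be multiplied in $\tilde O(n^\omega p)$ bit operations. Every constant above the exponent of matrix multiplication qualifies. Thus $\omega=2.372$ is admissible [1], and by the preprint [18] so is every $\omega>9/4$. A number is *short* if it is a dyadic rational with $O(\log\nu)$ digits before and after the binary point. A vector or matrix is short if its entries are.

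Section 2 collects facts about monotone complementarity problems. Section 3 presents the method and bounds its bit complexity. Section 4 applies it to linear, quadratic and semidefinite programs, and Section 5 concludes.

## 2 Monotone Complementarity Problems

Call an $N\times N$ matrix $M$ *monotone* if $\langle u,Mu\rangle\ge0$ for all $u$ and $M$ commutes with transposition of the blocks. The second condition is empty in the orthant case. Given such an $M$ and $q\in\mathbb S$, we look for $x,s\in\mathcal K$ with
$$s=Mx+q \tag{1}$$
and with small gap $\langle x,s\rangle$. Self-dual linear programs correspond to skew-symmetric $M$.

The *resolvent* of $(M,q)$ is the pair
$$G=(I+M)^{-1},\qquad g=-Gq.$$
Since $\|u+Mu\|^2\ge\|u\|^2+\|Mu\|^2$, the inverse exists and
$$\|G\|\le1,\qquad\|I-G\|\le1. \tag{2}$$
For each $r\in\mathbb S$, exactly one solution of (1) has $x+s=r$. We write
$$x(r)=Gr+g,\quad s(r)=r-x(r),\quad z(r)=x(r)-s(r),\quad \gamma(r)=\langle x(r),s(r)\rangle .$$
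Then $4\gamma(r)=\|r\|^2-\|z(r)\|^2$. Monotonicity implies that $\gamma$ is convex and that
$$\langle x(r),s(r')\rangle+\langle x(r'),s(r)\rangle\le\gamma(r)+\gamma(r'). \tag{3}$$

For $\lambda>0$, let $\mathcal C(\lambda)$ be the set of pairs $(x,s)\in\mathbb S^2$ such that $\left(\begin{smallmatrix}x&\lambda e\\ \lambda e&s\end{smallmatrix}\right)$ is positive semidefinite. Equivalently, $x$ is positive definite and $s\succeq\lambda^2x^{-1}$. In the orthant case this means $x_i>0$ and $x_is_i\ge\lambda^2$. The set $\mathcal C(\lambda)$ is convex and is closed under adding elements of $\mathcal K^2$. Also $t\,\mathcal C(\lambda)=\mathcal C(t\lambda)$ for $t>0$.

A *scaling* is a linear map $\Delta:x\mapsto VxV^\top$ with $V$ block-diagonal and invertible. The substitution $(x,s)\mapsto(\Delta^{-1}x,\Delta^\top s)$ preserves $\mathcal K^2$, each set $\mathcal C(\lambda)$, and the gap.

We call $r\in\mathbb S$ **good** for $(M,q)$ if
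$$x(r)\succeq e,\qquad s(r)\succeq e,\qquad\gamma(r)\le32\nu. \tag{4}$$
Then $\langle e,x(r)\rangle$ and $\langle e,s(r)\rangle$ are at most $32\nu$. Consequently $\|r\|\le64\nu$ and $\|g\|\le96\nu$.

**Lemma 2.1.** *Suppose a good point exists. Let $r_k\in\mathcal K$ have weights $h_k\ge0$ with sum $t$. Suppose that $\sum h_kx(r_k)\succeq-\frac B2e$ and $\sum h_ks(r_k)\succeq-\frac B2e$ for some $B\ge0$. Then*
$$0\le\sum h_k\langle e,r_k\rangle\le\sum h_k\gamma(r_k)+32\nu(t+B).$$

*Proof.* Let $(x^0,s^0)$ be the pair of the good point. Put $X=\sum h_kx(r_k)+\frac B2e$ and $S=\sum h_ks(r_k)+\frac B2e$. Both lie in $\mathcal K$, so
$$0\le\sum h_k\langle e,r_k\rangle\le\langle e,X+S\rangle\le\langle X,s^0\rangle+\langle x^0,S\rangle .$$
Now apply (3) to each $r_k$ and use $\langle e,x^0+s^0\rangle\le64\nu$. ∎

We also need two standard numerical facts. The first is essentially due to Demmel, Dumitriu and Holtz [7].

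**Lemma 2.2.**

*(i) Let $J$ be an $N\times N$ matrix with entries in $2^{-p}\mathbb Z$ and $\|J\|,\|J^{-1}\|\le2^p$. Then $J^{-1}$ can be computed to within $2^{-p}$ in $\tilde O(N^\omega p)$ bit operations.*

*(ii) Let $y\in\mathbb S$ be short, with eigenvalues between $\nu^{-O(1)}$ and $\nu^{O(1)}$. Then $y^{1/2}$ can be computed to within any fixed negative power of $\nu$ in $\tilde O(N^2)$ bit operations.*

*Proof.* (i) It suffices to invert $H=J^\top J$ to within $2^{-2p}$. Pad $H$ with an identity block to order $2^h<2N$. Split it into equal blocks and use, recursively,
$$\begin{pmatrix}H_1&B\\B^\top&H_2\end{pmatrix}^{-1}=\begin{pmatrix}H_1^{-1}+CS^{-1}C^\top&-CS^{-1}\\-S^{-1}C^\top&S^{-1}\end{pmatrix},\qquad C=H_1^{-1}B,\quad S=H_2-B^\top C .$$
Round each intermediate matrix with error at most $u$ in norm, and symmetrize those that should be symmetric. Let $\kappa=2^h4^p$.

The eigenvalues of $H_1$ and $S$ lie between the extreme eigenvalues of the matrix being split. Suppose the recursive calls have error at most $E$. Then the computed $S$ has error $\kappa^{O(1)}(E+u)$. When this is small, the interval containing its eigenvalues widens by at most a factor $2$ at each end, so all spectra stay in $[1/\kappa,\kappa]$. The assembled inverse also has error $\kappa^{O(1)}(E+u)$. By induction the final error is $\kappa^{O(h)}u$. Numbers of $\tilde O(p)$ bits therefore suffice, and the matrix products cost $\tilde O(N^\omega p)$ in total.

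(ii) Apply the Denman–Beavers iteration [11, Chapter 6] to each block. It starts at $(Y,Z)=(y,e)$ and repeats $(Y,Z)\leftarrow\frac12(Y+Z^{-1},Z+Y^{-1})$. On each eigenvalue, $Y$ follows Newton's iteration for the square root, so $O(\log\nu)$ steps suffice. The exact iterates and their inverses have norm $\nu^{O(1)}$. Each step thus amplifies errors by $\nu^{O(1)}$, and $O(\log^2\nu)$ bits are enough. Finally, $\sum n_i^3\le N^2$. ∎

## 3 An ADMM-Based Interior-Point Method with Graded Precision

### 3.1 The Method

The input is a monotone $M$ with entries in $2^{-L}\mathbb Z$ and $\|M\|\le2^L$, together with $q=e-Me$. The pair $(e,e)$ satisfies (1), so $r_0=2e$ is good. Section 4 reduces optimization problems to this form.

Starting from $(M_0,q_0)=(M,q)$, phase $k$ chooses a short scaling $\Delta_k$, which defines
$$M_k=\Delta_k^\top M_{k-1}\Delta_k,\qquad q_k=2\Delta_k^\top q_{k-1}. \tag{5}$$
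Each $M_k$ is monotone. Put $W_k=\Delta_1\cdots\Delta_k$. A pair $(x,s)$ satisfies (1) exactly when $(2^kW_k^{-1}x,\,2^kW_k^\top s)$ satisfies it for $(M_k,q_k)$. A good point for $(M_k,q_k)$ therefore gives a feasible pair of the original problem with gap at most $32\nu\,4^{-k}$.

The scalings are stored exactly, so they determine the exact resolvent $(G_k,g_k)$ of $(M_k,q_k)$. The algorithm never forms $M_k$. It stores an approximation $(\tilde G_k,\tilde g_k)$, which has *error* $\epsilon$ if both components are within $\epsilon$ of the exact ones in norm.

Let $w=\lceil\log_2(156\nu)\rceil$, and let $K$ be the least power of two with $K\ge L+w$. For $1\le k\le K$, let $\lambda(k)$ be the largest power of two dividing $k$, and put $\lambda(0)=2K$. The error allowed at index $k$ is
$$\epsilon_k=2^{-c_0w\lambda(k)}, \tag{6}$$
where $c_0\ge13$ is a sufficiently large absolute constant.

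Finally, call $\bar r\in\mathbb S$ **improving** if
$$\big(x(\bar r)+\tfrac1{32}e,\ s(\bar r)+\tfrac1{32}e\big)\in\mathcal C(2),\qquad\gamma(\bar r)\le6\nu. \tag{7}$$

> **Algorithm 1 (outer loop).**
> Set $r_0=2e$ and compute $(\tilde G_0,\tilde g_0)$ with error $\epsilon_0$. For $k=1,\dots,K$:
> 1. Use the leading $O(\log\nu)$ bits of $(\tilde G_{k-1},\tilde g_{k-1})$ to find an improving point for $(M_{k-1},q_{k-1})$.
> 2. From that point and $r_{k-1}$, find a scaling $\Delta_k$ and a good point $r_k$ for $(M_k,q_k)$.
> 3. Let $j=k-\lambda(k)$. Compute $(\tilde G_k,\tilde g_k)$ with error $\epsilon_k$ from $\Delta_{j+1}\cdots\Delta_k$ and the leading $O(w\lambda(k))$ bits of $(\tilde G_j,\tilde g_j)$.
>
> Return $x=2^{-K}W_K\hat x$, where $\hat x$ is the symmetric part of $\tilde G_Kr_K+\tilde g_K$.

### 3.2 Implementing a Phase

In this subsection we drop the phase index. We assume that a good point exists, and that a short approximation of the resolvent is available with error $\nu^{-c}$, for a sufficiently large absolute constant $c$. Whenever $r$ is short and $\|r\|\le\nu^{O(1)}$, we can then evaluate $x(r)$, $s(r)$ and $z(r)$ to the required inverse-polynomial accuracy in $\tilde O(N^2)$ bit operations.

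Let $\psi(z)=(z^2+16e)^{1/2}$. The basic iteration is $r\mapsto\psi(z(r))$. In the notation of [16], this is the ABIP step on the sign-constrained variables, with $r=u+v$, relaxation parameter $2$ and $\mu/\beta=4$.

**Lemma 3.1.** *A short improving point can be found in $\tilde O(\nu N^2)$ bit operations.*

*Proof.* Let $T$ be the least power of two with $T\ge2^{16}\nu$, and let $z^0=0$. For $k=1,\dots,T$, choose a short $r^k\in\mathbb S$ with
$$r^k\succeq\psi(z^{k-1}),\qquad\|r^k\|^2\le\|z^{k-1}\|^2+20\nu, \tag{8}$$
and let $z^k=z(r^k)$ denote the exact value. Summing $4\gamma(r^k)=\|r^k\|^2-\|z^k\|^2$ gives, for every $t\le T$,
$$\|z^t\|^2+4\sum_{k=1}^t\gamma(r^k)\le20\nu t. \tag{9}$$
The matrices $\frac12(\psi(z)\pm z)$ are positive definite and have product $4e$, so they form a pair in $\mathcal C(2)$. By (8),
$$\sum_{k=1}^tx(r^k)\succeq\sum_{k=0}^{t-1}\frac{\psi(z^k)+z^k}2+\frac{z^t}2,\qquad \sum_{k=1}^ts(r^k)\succeq\sum_{k=0}^{t-1}\frac{\psi(z^k)-z^k}2-\frac{z^t}2 . \tag{10}$$
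Hence Lemma 2.1 applies with $B=\|z^t\|$. Together with (9) it gives $B^2\le148\nu t+128\nu B$, and so
$$\|z^t\|\le128\nu+\sqrt{148\nu t}\le T/16 .$$
Let $\bar r=\frac1T\sum_k r^k$. The first condition in (7) follows from (10) with $t=T$. The second follows from (9) and the convexity of $\gamma$.

It remains to realize (8). By induction, the bound above gives $\|z^{k-1}\|=O(\nu)$ and $\|r^{k-1}\|=O(\nu)$ before step $k$. The map $\psi$ is $1$-Lipschitz on $\mathbb S$. By Lemma 2.2(ii), we can compute a short symmetric matrix within $\eta$ of $\psi(z^{k-1})$, where $\eta=\nu^{-O(1)}$ is a power of two. Add $\eta e$ to it. Since $\|\psi(z)\|^2=\|z\|^2+16\nu$, the result satisfies (8) for a small enough such $\eta$. Each of the $O(\nu)$ steps costs $\tilde O(N^2)$. ∎

In the orthant case we can save a factor $\nu$. We let $\ln r_i$ move with velocity close to $\psi(z_i)-r_i$, and we refresh the stored value of $r_i$ only occasionally. Large coordinates are refreshed more often than small ones. Each refresh reads one column of the resolvent.

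> **Algorithm 2 (inner loop in the orthant case).**
> Let $T$ be the least power of two with $T\ge32\ln(148\nu(1+T))$. Set $t=0$, $r=e$ and $\ell=u=R=0$. While $t<T$:
> 1. With $z=z(r)$, find a short $a>0$ such that $z_i^2+16\le a_i^2\le z_i^2+18$ for all $i$.
> 2. Let $h$ be the largest power of two with $h\|a+r\|_\infty\le\frac18$. Replace $h$ by $\min\{h,T-t\}$.
> 3. Set $t\leftarrow t+h$, $\ R\leftarrow R+hr$, $\ \ell\leftarrow\ell+h(a-r)$ and $u\leftarrow u+h(a+r)$.
> 4. *Refresh* every $i$ with $u_i\ge\frac18$: set $u_i=0$, and set $r_i$ to a multiple of $\frac12$ in $[\exp\ell_i,\ \exp\ell_i+1]$.
>
> Return $\bar r=R/T$.

**Lemma 3.2.** *In the orthant case, Algorithm 2 returns a short improving point in $\tilde O(N^2)$ bit operations.*

*Proof.* View $r,a,z$ as step functions of the time $t$, so that $\ell(t)=\int_0^t(a-r)$. Write $x,s,\gamma$ for $x(r),s(r),\gamma(r)$.

**Step 1: an energy inequality.** Fix $i$. Consider a time interval of length $\tau$ that starts at time $0$ or at a refresh of $i$, and that ends no later than the next refresh of $i$. On this interval $r_i$ is constant and $\int(a_i+r_i)\le\frac14$. Let $\phi$ be the initial value of $\exp\ell_i$, and let $d=\int(a_i-r_i)$. Then
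$$\phi\le r_i\le\phi+1,\qquad|d|\le\tfrac14,\qquad r_i\tau\le\tfrac14 .$$
The increase of $\exp\ell_i$ on the interval is at most
$$\phi d+\phi d^2\le r_id+|d|+r_id^2 .$$
We have $|d|\le\int\big(1+\frac14(a_i-r_i)^2\big)$. By Cauchy–Schwarz, $r_id^2\le\frac14\int(a_i-r_i)^2$. The increase is therefore at most
$$\int\Big(r_i(a_i-r_i)+\tfrac12(a_i-r_i)^2+1\Big)=\int\Big(\tfrac12(a_i^2-r_i^2)+1\Big)\le\int(10-2x_is_i),$$
where we used $r_i^2-z_i^2=4x_is_i$. Summing over intervals and coordinates gives
$$\sum_i\exp\ell_i(t)+2\int_0^t\gamma\le\nu+10\nu t. \tag{11}$$

**Step 2: the output.** Let $B=\max\{0,\max_i\ell_i(t)\}$. Since $\int_0^tr=\int_0^ta-\ell(t)$,
$$\int_0^tx=\int_0^t\frac{a+z}2-\frac{\ell(t)}2,\qquad\int_0^ts=\int_0^t\frac{a-z}2-\frac{\ell(t)}2 . \tag{12}$$
The pair $\big(\frac{a+z}2,\frac{a-z}2\big)$ lies in $\mathcal C(2)$. Hence Lemma 2.1 applies with this $B$ and gives $\int_0^t\gamma\ge-32\nu(t+B)$. By (11),
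$$\exp B\le\nu(1+74t+64B)\le74\nu(1+t)(1+B).$$
Since $1+B\le2\exp(B/2)$, we obtain
$$B\le2\ln(148\nu(1+T))\le T/16. \tag{13}$$
At $t=T$, (12) and (13) give the first condition in (7). By (11), $\int_0^t\gamma\le6\nu T$ for all $t\le T$. Convexity of $\gamma$ then gives the second condition.

**Step 3: the cost.** For every time $t$ reached, the upper bound in Lemma 2.1 yields
$$\int_0^t\langle e,r\rangle\le6\nu T+32\nu(T+T/16)=40\nu T .$$
Also $\int_0^t\langle e,a\rangle\le40\nu T+\nu B\le41\nu T$. The total amount ever added to the counters $u_i$ is thus at most $81\nu T$. Every pass through the loop except the last adds more than $\frac1{16}$, and every refresh removes at least $\frac18$. Since $T=O(\log\nu)$, there are $O(\nu\log\nu)$ passes and $O(\nu\log\nu)$ refreshes.

We maintain the approximation $(2\tilde G-I)r+2\tilde g$ of $z$ exactly, by adding a multiple of one column at each refresh. Each pass and each refresh therefore takes $O(\nu)$ scalar operations.

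By induction on the passes, (13) gives $\|r\|_\infty\le\nu^{O(1)}$ before each pass. So $z$ is known accurately enough to carry out line 1 on a fixed grid of spacing $\nu^{-O(1)}$. The step lengths also lie on such a grid. Hence line 3 can be executed exactly, and all stored numbers are short. The square roots and exponentials are needed only to $O(\log\nu)$ bits. ∎

The next lemma implements line 2 of Algorithm 1.

**Lemma 3.3.** *Given a short good point $r$ and a short improving point $\bar r$, we can find in $\tilde O(N^2)$ bit operations a short scaling $\Delta$ with $\|\Delta\|,\|\Delta^{-1}\|\le2^w$ and a short point $r'$ that is good for $(\Delta^\top M\Delta,\,2\Delta^\top q)$. The bound on their bit lengths does not depend on the bit lengths of $r$ and $\bar r$.*

*Proof.* Let $(x^+,s^+)$ be the pair belonging to $r^+=\frac{31}{32}\bar r+\frac1{32}r$. By (4) and (7),
$$(x^+,s^+)\in\mathcal C(31/16),\qquad\gamma(r^+)\le7\nu .$$
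Inequality (3), applied to $r^+$ and $r$, gives $\langle e,x^++s^+\rangle\le39\nu$. Since $x^+\succeq(s^+)^{-1}$, we have
$$\frac{e}{39\nu}\preceq x^+\preceq39\nu e .$$
By Lemma 2.2(ii), we can compute an approximation $V$ of $(x^+/2)^{1/2}$, on a fixed grid of spacing $\nu^{-O(1)}$, such that
$$VV^\top\preceq x^+\preceq4VV^\top .$$
Its scaling $\Delta$ satisfies $\|\Delta\|\le39\nu$ and $\|\Delta^{-1}\|\le156\nu$.

The pair $x'=2\Delta^{-1}x^+$, $s'=2\Delta^\top s^+$ satisfies (1) for the new problem. It lies in $\mathcal C(31/8)$ and has gap at most $28\nu$. Moreover $2e\preceq x'\preceq8e$, so $s'\succeq\frac18(\frac{31}8)^2e\succeq1.8e$. In particular $\|x'\|,\|s'\|\le28\nu$.

Compute a symmetric $r'$ on the fixed grid with $\|r'-x'-s'\|\le\frac1{20}$. By (2), its pair in the new problem differs from $(x',s')$ by at most $\frac1{20}$ in each component. Both components are therefore $\succeq e$, and the gap is at most $28\nu+\frac{56}{20}\nu+\frac1{400}\le32\nu$. ∎

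### 3.3 Updating the Resolvent

The next lemma passes from one resolvent to a later one without using $M$. Its bounds depend on the number of phases passed over, and not on the norm or the conditioning of $M_j$ and $M_k$.

**Lemma 3.4.** *Let $j<k$, $\Delta=\Delta_{j+1}\cdots\Delta_k$ and $\rho=2^{w(k-j)}$. Suppose that $\|\Delta\|,\|\Delta^{-1}\|,\|g_j\|\le\rho$. Then*
$$J=G_j+\Delta\Delta^\top(I-G_j)$$
*satisfies $\|J\|,\|J^{-1}\|\le2\rho^2$. With $F=\Delta^\top(I-G_j)J^{-1}$, we have*
$$G_k=I-F\Delta,\qquad g_k=2^{k-j}(G_k\Delta^\top+F)\,g_j . \tag{14}$$
*Suppose these formulas are applied to an approximation of $(G_j,g_j)$ with error $\epsilon\le\rho^{-10}$, with the inverse computed to within $\epsilon$ and all other operations exact. Then the result has error at most $\frac12\rho^{12}\epsilon$.*

*Proof.* The bound on $\|J\|$ follows from (2). By (5), $M_k=\Delta^\top M_j\Delta$ and $q_k=2^{k-j}\Delta^\top q_j$. Since $I-G_j=M_jG_j$,
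$$J=(I+\Delta\Delta^\top M_j)G_j=\Delta(I+M_k)\Delta^{-1}G_j .$$
It follows that
$$J^{-1}=(I+M_j)\Delta G_k\Delta^{-1}=\Delta G_k\Delta^{-1}+\Delta^{-\top}(I-G_k)\Delta^{-1}.$$
By (2), applied to $G_k$, this has norm at most $2\rho^2$.

Using $(I-G_j)(I+M_j)=M_j$, we get
$$F=\Delta^\top M_j\Delta G_k\Delta^{-1}=(I-G_k)\Delta^{-1},$$
which is the first identity in (14). For the second, substitute $q_j=-(I+M_j)g_j$ into $g_k=-G_kq_k$:
$$g_k=2^{k-j}G_k\Delta^\top(I+M_j)g_j=2^{k-j}\big(G_k\Delta^\top+(I-G_k)\Delta^{-1}\big)g_j .$$

Now mark computed quantities with a tilde, and recall that $\rho\ge156$. We have $\|\tilde J-J\|\le\rho^2\epsilon$. Hence $\|\tilde J^{-1}\|\le4\rho^2$ and $\|\tilde J^{-1}-J^{-1}\|\le8\rho^6\epsilon$. The computed inverse $Y$ therefore has $\|Y\|\le5\rho^2$ and $\|Y-J^{-1}\|\le9\rho^6\epsilon$. This gives
$$\|\tilde F-F\|\le\rho(5\rho^2\epsilon+9\rho^6\epsilon)\le10\rho^7\epsilon,\qquad\|\tilde G_k-G_k\|\le10\rho^8\epsilon .$$
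The matrix $G_k\Delta^\top+F$ has norm at most $2\rho$ and is computed with error at most $11\rho^9\epsilon$. Since $2^{k-j}\le\rho$ and $\|\tilde g_j\|\le2\rho$,
$$\|\tilde g_k-g_k\|\le\rho\,(22\rho^{10}\epsilon+2\rho\epsilon)\le\tfrac12\rho^{12}\epsilon .\qquad∎$$

### 3.4 Bit Complexity Analysis

**Theorem 3.5.** *Let $L\ge1$, let $M$ be monotone with entries in $2^{-L}\mathbb Z$ and $\|M\|\le2^L$, and let $q=e-Me$. Algorithm 1 returns a dyadic $x$, with $\tilde O(L)$ bits per entry, such that*
$$x\in\mathcal K,\qquad s=Mx+q\in\mathcal K,\qquad\langle x,s\rangle\le2^{-L}.$$
*It takes $\tilde O(N^\omega L)$ bit operations in the orthant case, and $\tilde O((N^\omega+\nu N^2)L)$ in general.*

*Proof.* We show by induction that $r_k$ is short and good for $(M_k,q_k)$, and that $(\tilde G_k,\tilde g_k)$ has error $\epsilon_k$ and $O(w\lambda(k))$ bits per entry.

For $k=0$, the point $2e$ is good. Lemma 2.2(i), applied to $I+M$, gives $G_0$ and $g_0=e-2G_0e$ to the required accuracy in $\tilde O(N^\omega K)$ bit operations.

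Let $k\ge1$. Since $\epsilon_{k-1}\le2^{-c_0w}$, truncation gives a short approximation of $(G_{k-1},g_{k-1})$ with error $2^{1-c_0w}$. For large $c_0$ this meets the assumption of Section 3.2. Lemma 3.1 or 3.2, followed by Lemma 3.3, produces $\Delta_k$ and $r_k$.

Let $j=k-\lambda(k)$ and $\rho=2^{w\lambda(k)}$, so that $\epsilon_k=\rho^{-c_0}$. The hypotheses of Lemma 3.4 hold by Lemma 3.3 and because $\|g_j\|\le96\nu$. The choice of $j$ ensures that
$$\lambda(j)\ge2\lambda(k),\qquad\text{and hence}\qquad\epsilon_j\le\rho^{-2c_0}.$$
The leading $O(w\lambda(k))$ bits of $(\tilde G_j,\tilde g_j)$ thus give an approximation with error $2\rho^{-2c_0}$. From it, Lemma 3.4 computes $(G_k,g_k)$ with error $\rho^{12-2c_0}\le\frac12\epsilon_k$, since $c_0\ge13$. We round the result to a grid of spacing $2^{-O(w\lambda(k))}$, adding at most $\frac12\epsilon_k$ to the error. This completes the induction.

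Next we check the output. Put $\rho=2^{wK}$. Since $\lambda(K)=K$, the vector $\hat x$ is within $(64\nu+1)\epsilon_K\le\rho^{1-c_0}$ of $G_Kr_K+g_K$. Also $\|M_K\|\le\rho^22^L\le\rho^3$. So $\hat x$ and $\hat s=M_K\hat x+q_K$ are within $\rho^{-9}$ of the pair belonging to the good point $r_K$. Both lie in $\mathcal K$, and $\langle\hat x,\hat s\rangle\le33\nu$. The returned $x$ and its slack $s$ satisfy $\hat x=2^KW_K^{-1}x$ and $\hat s=2^KW_K^\top s$. Hence $x,s\in\mathcal K$, and their gap is at most $33\nu\,4^{-K}\le2^{-L}$.

Finally we count bit operations. Lines 1 and 2 cost $\tilde O(N^2)$ per phase in the orthant case, and $\tilde O(\nu N^2)$ in general.

The products of scalings that we need, including $W_K$, range over dyadic intervals of $\{1,\dots,K\}$. When such an interval is completed, we compute its product exactly from the products of its two halves. An interval of length $t$ costs $\tilde O(N^\omega t)$, and the lengths of all dyadic intervals sum to $O(K\log K)$.

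Line 3 consists of one inversion and a constant number of products. The bit lengths, and the logarithm of the condition number, are $O(w\lambda(k))$. By Lemma 2.2(i), it costs $\tilde O(N^\omega\lambda(k))$. The theorem follows from
$$\sum_{k=1}^K\lambda(k)\le K(1+\log_2K),\qquad K=O(L+\log\nu).\qquad∎$$

## 4 Linear, Quadratic and Semidefinite Programs

### 4.1 Embedding and Approximate Solutions

Consider the problem
$$\min\ f(x)=\langle c,x\rangle+\tfrac12\langle x,Px\rangle\qquad\text{s.t.}\quad Ax=b,\quad x\in\mathcal K. \tag{15}$$
Here $P$ is symmetric and monotone, $A$ has $O(N)$ rows, and $c$ and the rows of $A$ lie in $\mathbb S$. In the orthant case, (15) is a general linear or convex quadratic program with $N=n$ variables. With one block of order $n$ and $P=0$, it is a semidefinite program with $\nu=n$ and $N=n^2$.

**Theorem 4.1.** *Let the entries of $A,b,c,P$ be integers of absolute value at most $2^L$, where $L\ge1$. A deterministic algorithm computes a dyadic $x\in\mathcal K$ with the following property. If $x'$ is any feasible point of (15) with $\|x'\|\le2^L$, then*
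$$\|Ax-b\|\le2^{-L}\qquad\text{and}\qquad f(x)\le f(x')+2^{-L}.$$
*Whether or not such an $x'$ exists, the algorithm takes $\tilde O(N^\omega L)$ bit operations in the orthant case, and $\tilde O((N^\omega+\nu N^2)L)$ in general.*

*Proof.* Increasing $L$ by $O(\log N)$, we may assume that $\|A\|,\|b\|,\|c\|,\|P\|\le2^{2L}$. Put $\delta=2^{-3L}$, $\beta=2^{9L+2}$ and
$$f_\beta(x)=f(x)+\tfrac\delta2\|x\|^2+\tfrac\beta2\|Ax-b\|^2 .$$
The gradient of $f_\beta$ is $Hx+d$, where $H=P+\delta I+\beta A^\top A$ and $d=c-\beta A^\top b$. Its minimizer $x^*$ over $\mathcal K$ satisfies $Hx^*+d\in\mathcal K$ and $\langle x^*,Hx^*+d\rangle=0$. In particular $\|x^*\|\le\|d\|/\delta$.

We can therefore compute powers of two $\sigma,\zeta=2^{O(L)}$ such that $\bar M=H/\sigma$, $\bar q=d/(\sigma\zeta)$ and $u^*=x^*/\zeta$ satisfy
$$\|\bar M\|\le1,\qquad\|\bar q\|\le\frac1{8\nu},\qquad\|u^*\|\le\frac1{8\nu}.$$
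As in [14, 22], we add one artificial variable to obtain a starting point. Let $p=e-\bar Me-\bar q$, so that $\|p\|\le3\sqrt\nu$ and $\langle p,e\rangle\ge-\frac18$. On the cone $\mathcal K\times\mathbb R_+$, define
$$M=\begin{pmatrix}\bar M&p\\-p^\top&0\end{pmatrix},\qquad q=\begin{pmatrix}\bar q\\1+\langle p,e\rangle\end{pmatrix}.$$
Then $M$ is monotone and $M(e,1)+q=(e,1)$.

The slack of the point $(u^*,0)$ has first component $(Hx^*+d)/(\sigma\zeta)\in\mathcal K$. Its last component is
$$1+\langle p,e\rangle-\langle p,u^*\rangle\ge1-\tfrac18-\tfrac38>0.$$
So $(u^*,0)$ is feasible and has gap zero.

Apply Theorem 3.5 with parameter $L'=CL$, for a large constant $C$, and let $(u,\theta)$ be its output. Take the inner product of $(u,\theta)-(u^*,0)$ with the difference of the two slacks. The cross terms are nonpositive, so
$$\frac\delta\sigma\|u-u^*\|^2\le\langle u-u^*,\bar M(u-u^*)\rangle\le2^{-L'} .$$
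For $C$ large enough, $x=\zeta u\in\mathcal K$ therefore satisfies $f_\beta(x)\le f_\beta(x^*)+2^{-L-1}$.

Now let $x'$ be feasible with $\|x'\|\le2^L$. Then $f_\beta(x^*)\le f_\beta(x')\le f(x')+2^{-L-1}$, so
$$f(x)\le f_\beta(x)\le f(x')+2^{-L}.$$
Moreover $f(x)+\frac\delta2\|x\|^2\ge-\|c\|^2/(2\delta)$. Hence
$$\tfrac\beta2\|Ax-b\|^2\le f(x')+1+\frac{\|c\|^2}{2\delta}\le2^{7L+1},$$
which gives $\|Ax-b\|\le2^{-L}$. Forming $M$ takes $\tilde O(N^\omega L)$ bit operations, and Theorem 3.5 bounds the rest. ∎

### 4.2 Exact Solutions of Linear Programs

We use the following sensitivity bound of Cook, Gerards, Schrijver and Tardos [6]. Let $C$ be an integer matrix with $k$ columns whose minors have absolute value at most $\Theta$. If $\{z:Cz\le d'\}$ and $\{z:Cz\le d''\}$ are both nonempty, then every point of the first set is within $\ell_\infty$-distance $k\Theta\|d'-d''\|_\infty$ of the second.

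**Corollary 4.2.** *Let $A\in\mathbb Z^{m\times n}$ with $m\le n$, $b\in\mathbb Z^m$ and $c\in\mathbb Z^n$. Suppose we are given $L\ge n$ such that the minors of $A$ and the entries of $b$ and $c$ have absolute value at most $2^L$. In $\tilde O(n^\omega L)$ bit operations, a deterministic algorithm finds either exact primal and dual optimal solutions of*
$$\min\{c^\top x:\ Ax=b,\ x\ge0\}$$
*or an exact Farkas certificate that the primal or the dual is infeasible. In particular, $\tilde O(n^{\omega+1}\log U)$ bit operations suffice when all entries have absolute value at most $U\ge2$.*

*Proof.* First consider an integer system $Ez=d$, $z\ge0$, with $k$ columns, where $n\le k=O(n)$, and with $O(n)$ rows. Suppose the minors of $[E\ \ d]$ are bounded by a known $\Theta=2^{O(L)}$.

Assume the system is feasible, and let $z^*$ be its solution of least norm. Comparison with a basic solution gives $\|z^*\|\le k\Theta$. On its support, $z^*$ is the least-norm solution of the equations alone. It therefore equals $E_0^\top(E_0E_0^\top)^{-1}d_0$ there, where $E_0$ is a submatrix of $E$ with independent rows and $d_0$ is the corresponding part of $d$. By the Cauchy–Binet formula, its entries have a common denominator at most $D=2^k\Theta^2=2^{O(L)}$.

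Apply Theorem 4.1 to the objective $\frac12\|z\|^2$, with a parameter $L'$ that is a large constant multiple of $L$. We obtain $z\ge0$ with
$$\|Ez-d\|\le2^{-L'},\qquad\|z\|^2\le\|z^*\|^2+2^{1-L'}.$$
The sensitivity bound gives a feasible $z'$ with $\|z'-z\|_\infty\le k\Theta2^{-L'}$. Since $z^*$ is the projection of the origin onto the feasible set,
$$\|z'-z^*\|^2\le\|z'\|^2-\|z^*\|^2\le2^{O(L)-L'} .$$
Thus $\|z-z^*\|<1/(2D^2)$. Each $z_i^*$ is then the unique fraction with denominator at most $D$ within this distance of $z_i$. Fast continued fractions [20] recover it in $\tilde O(L)$ bit operations.

We check that the recovered entries have a common denominator at most $D$ and that they solve the system. This takes $\tilde O(n^2L)$ bit operations. If recovery or verification fails, the system is infeasible.

Now apply this procedure to the optimality conditions
$$Ax=b,\qquad A^\top(y^+-y^-)+s=c,\qquad c^\top x=b^\top(y^+-y^-),\qquad x,y^+,y^-,s\ge0 .$$
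Expanding a minor of this system along the last row and the right-hand side shows that it is at most $2^{O(L)}$. If the system is infeasible, then by LP duality and Farkas' lemma one of the systems
$$\{A^\top y\le0,\ b^\top y=1\},\qquad\{Ax=0,\ x\ge0,\ c^\top x=-1\}$$
is feasible. We solve both in the same way. The last claim follows from Hadamard's inequality, which allows $L=O(n\log(nU))$. ∎

## 5 Conclusions

ADMM applied to a barrier subproblem needs only the resolvent of the problem. We have shown that $O(\log n)$ bits of the resolvent suffice for one phase, and that each phase uses up only $O(\log n)$ bits of its accuracy. The whole path can therefore be followed at a bit cost nearly linear in $L$. For linear and convex quadratic programs under the assumptions of Theorem 4.1, the total matches, up to logarithmic factors, the bound for one matrix inversion at the target precision.

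The results are theoretical: the constants are large, and we report no experiments. Two questions remain open here. The first is whether the term $n^5L$ for semidefinite programs can be removed by a matrix version of Algorithm 2. The second is whether the nearly linear dependence on $L$ can be combined with sparsity, since the truncated resolvents are dense.
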